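# Schwarz methods with rough interfaces for the Helmholtz equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Helmholtz equation with large wave number $\omega$ in a periodic box, for Lipschitz media that satisfy the nontrapping resolvent bound, such as free space closed by an absorbing layer. We deform the subdomain interfaces at random on all scales down to the wavelength. With probability at least $1-1/\omega$, the Schwarz method with the condition $\partial_\nu-i\omega$, accelerated by GMRES, then halves the residual in $O(N+\log^8\omega)$ iterations on $N\le\omega$ strips with a suitably small overlap. For a spectral element discretization on a nonoverlapping checkerboard of $N^d$ subdomains, the bound is $O(N+\log^4\omega)$. For one admissible medium we show that the order $N$ is sharp on strips, and that a fixed number of flat strips with overlap at most $1/\omega$ needs a power of $\omega$, even with an optimized condition of any fixed order used on both sides.

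## 1 Introduction

Schwarz methods for the Helmholtz equation go back to the transmission condition (TC) $\partial_\nu-i\omega$ of Després [8], which was combined with overlap in [3]. Optimized TCs were derived *without* overlap in [12, 11] and *with* overlap by Gander and Zhang [13, 14]; see [15] for a survey. Two difficulties are visible in [13]. First, on a flat interface the convergence factor has modulus one at the tangential frequency $|k|=\omega$, for all values of the parameters. A band around this frequency must be left out, and even then the optimized factor is at best $1-O(\omega^{-1/8})$. Second, the optimized parameters lose their advantage on many strips and on checkerboards.

Later results for many subdomains use absorption [2], conditions on impedance-to-impedance maps [16], or perfectly matched layers and overlaps of $\omega$-independent width on a fixed decomposition [10]. With layers of width $O(\omega^{-1}\log\omega)$, iteration numbers proportional to the number $N$ of subdomains per direction were observed in [27], where the analysis assumes a uniform contraction property. Without overlap, the rate can be expressed by an inf-sup constant on the interfaces [5].

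In this paper we keep the simplest TC and change the *interfaces*. The frequency $|k|=\omega$ describes a wave that runs along the interface. We construct uniformly Lipschitz interfaces that no wave can follow for long. On a periodic box, under the nontrapping resolvent bound, this reduces the dependence of the GMRES iteration number on $\omega$ to an additive power of $\log\omega$, with high probability. The dependence on $N$ is linear. No frequency is excluded, the medium may vary, and no coarse space or nonlocal operator is used. We treat strips with small overlap at the continuous level, and nonoverlapping checkerboards with cross points at the discrete level. We also prove lower bounds for one admissible medium.

The main tool is a bound for the Helmholtz solution operator near a random hypersurface. Related restriction and spectral cluster estimates are known for random Cantor sets [9] and for weights or potentials with independent random coefficients [21, 6]. An interface has to separate the domain, so its points cannot be placed independently. Our deformation is similar to the dyadic construction of lattice paths with few collinear vertices in [19]. We analyze it by a martingale over the scales, in the spirit of [24], but with operator values.

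## 2 Schwarz methods with and without overlap

Our model problem is

$$Pu:=-\Delta u-\omega^2\eta u=f\quad\text{in }\Omega=\mathbb R^d/\mathbb Z^d,\qquad d\ge2. \tag{1}$$

We assume throughout that $R=P^{-1}$ exists and that, for some $M\ge1$,

$$\operatorname{Re}\eta\ge 1/M,\qquad \operatorname{Im}\eta\ge0,\qquad \|\eta\|_{W^{1,\infty}}\le M,\qquad \|R\|_{L^2\to L^2}\le M/\omega. \tag{2}$$

The last inequality is the usual nontrapping bound. It holds for a fixed smooth $\eta$ if every ray reaches the set $\{\operatorname{Im}\eta>0\}$, see e.g. [7]. This covers an undamped nontrapping medium surrounded by an absorbing layer.

The constants $c,C>0$ depend only on $d$ and $M$ unless stated otherwise. We always take $\omega\ge\omega_0(d,M)$ and $2\le N\le\omega$. We write $\|\cdot\|_D$ for the $L^2$ norm on a region or surface $D$, omitting $D=\Omega$, and

$$\|v\|_{1,D}^2=\|\nabla v\|_D^2+\omega^2\|v\|_D^2,\qquad \|v\|_{2,D}=\|\nabla^2v\|_D+\omega\|v\|_{1,D}.$$

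**Strips with overlap.** Let disjoint smooth graphs $\Gamma_1,\dots,\Gamma_N=\Gamma_0$ cut $\Omega$ into strips. Let $\Omega_j$ be the $L/2$-neighbourhood of the strip between $\Gamma_{j-1}$ and $\Gamma_j$, so that the overlap is $L$. With a parameter $q>0$ and the outer normal $\nu$, the iteration is

$$Pu_j^{n+1}=f\ \text{ in }\Omega_j,\qquad (\partial_\nu-iq)u_j^{n+1}=(\partial_\nu-iq)u_{j\pm1}^n\ \text{ on the right and left parts of }\partial\Omega_j. \tag{3}$$

For $f=0$, it defines an operator $T$ on the Robin data $g=(g_j)\in\bigoplus_jL^2(\partial\Omega_j)$.

If $Pu=0$ in a smooth region $D$, Green's formula gives $\operatorname{Im}\int_{\partial D}\bar u\,\partial_\nu u\le0$, and hence

$$\|(\partial_\nu+iq)u\|_{\partial D}^2\le\|\partial_\nu u\|_{\partial D}^2+q^2\|u\|_{\partial D}^2\le\|(\partial_\nu-iq)u\|_{\partial D}^2. \tag{4}$$

A solution with zero Robin data therefore extends by zero to a solution in $\Omega$, and so it vanishes. By the Fredholm alternative, the subdomain problems are well posed. By interior regularity, $T$ is compact.

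**Discrete decompositions with cross points.** Let $V_h$ be the space of continuous piecewise polynomials of degree $p$ in each variable on the uniform mesh of cubes of side $h$, with Gauss–Lobatto nodes. Distribute the elements among subdomains, and let $W$ be the product of the restrictions of $V_h$ to the subdomains. The norms and the form $a(u,v)=\int\nabla u\cdot\nabla\bar v-\omega^2\eta u\bar v$ are evaluated subdomain by subdomain.

An interface node is a node shared by at least two subdomains. Its weight is the sum of its Gauss–Lobatto weights on the mesh faces that separate two subdomains. Interface data consist of one number for each subdomain and each of its interface nodes, with the weighted $\ell^2$ product $(\cdot,\cdot)$. Let $\gamma u$ be the interface values of $u\in W$. Let $\mathcal P$ be the orthogonal projection that replaces the values at each node by their mean. Després' method with a lumped interface mass matrix is then, cf. [5],

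$$a(u^n,v)-i\omega(\gamma u^n,\gamma v)=(g^n,\gamma v)+\int f\bar v\quad(v\in W),\qquad g^{n+1}=(I-2\mathcal P)(g^n+2i\omega\gamma u^n). \tag{5}$$

We denote its iteration operator by $T_h$.

**Iteration numbers.** Let $\mathcal N(T)$ be the least degree of a polynomial $\psi$ with $\psi(1)=1$ and $\|\psi(T)\|\le1/2$. For any right-hand side, GMRES applied to $(I-T)g=b$ reduces the residual by $2^{-j}$ in $j\mathcal N(T)$ steps. Our upper bounds are already achieved by averaging the iterates and restarting, a device familiar in optimization [1].

**Lemma 1.** *If $\kappa\ge1$, $\|(I-T)^{-1}\|\le\kappa$ and $\|T\|\le1+1/(9\kappa)$, then $\mathcal N(T)\le9\kappa$.*

*Proof.* Take $n=\lceil8\kappa\rceil$ and $\psi(z)=(1+z+\dots+z^{n-1})/n$. Then $\psi(T)=(I-T)^{-1}(I-T^n)/n$ has norm at most $(1+e)/8<1/2$. ∎

## 3 Rough interfaces

Let $J=\lfloor\log_2\omega\rfloor$ and $m_*=\lfloor\log_2N\rfloor$. Let $\mathcal Q_m$ be the set of dyadic cubes in $\Omega$ of level $m$, that is, of side $2^{-m}$. Fix $\varphi\in C_c^\infty((-1,2)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[0,1]^d$. Let $\varphi_Q$ be its copy rescaled to $Q$ and periodized. With independent vectors $\xi_Q$, uniformly distributed in $[-1,1]^d$, we set

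$$\Phi(x)=x+\sum_{m=0}^Ja_m\sum_{Q\in\mathcal Q_m}\xi_Q\varphi_Q(x),\qquad a_m=\begin{cases}\alpha2^{-m}/J,&m\ne m_*,\\ \alpha2^{-m},&m=m_*.\end{cases} \tag{6}$$

Let $\Phi_m$ be the same expression with only the levels less than $m$. Since $\sum_m2^ma_m=2\alpha$, we can fix a small $\alpha=\alpha(d)>0$ such that $|\nabla\Phi_m-I|\le1/2$ for all $m\le J+1$. Thus $\Phi$ and all $\Phi_m$ are diffeomorphisms of $\Omega$ that change distances by at most a factor two. Moreover $|\nabla^k\Phi|\le C_k\omega^{k-1}$. The deformation does not depend on the medium.

The *rough strips* are given by $\Gamma_j=\Phi(\{x_1=j/N\})$. For the *rough checkerboard*, we cut $\Omega$ into $N^d$ equal cubes, apply $\Phi$, and assign each mesh element to a deformed cube containing its centre.

**Theorem 1.** *Assume (2) and put $\Lambda=N+\log^8\omega$. There is $c_0=c_0(d,M)>0$ such that the following holds on the rough strips with probability at least $1-1/\omega$. For all*

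$$0<L\le\frac{c_0}{\omega\Lambda^2},\qquad \omega\le q\le q^*:=(\omega/\Lambda)^{2/3}L^{-1/3},$$

*the operator $I-T$ is invertible and $\mathcal N(T)\le C(qL)^{-1/2}$. In particular,*

$$\mathcal N(T)\le C(N+\log^8\omega)\qquad\text{for } q=\omega,\quad L=c_0/(\omega\Lambda^2),$$

*and $\mathcal N(T)\le C(\Lambda/(\omega L))^{1/3}$ for $q=q^*$.*

**Theorem 2.** *Assume (2), and let $h=1/\lceil\omega\rceil$ and $\log\omega\le p\le\log^2\omega$. Then the Galerkin method in $V_h$ is quasi-optimal uniformly in $\omega$, and (5) is well defined. On the rough checkerboard, with probability at least $1-1/\omega$, the operator $I-T_h$ is invertible and*

$$\mathcal N(T_h)\le C(N+\log^4\omega).$$

For the lower bounds we take $\eta=1+i/\omega$, which satisfies (2) with $M=2$. Let $\lambda(k)=\sqrt{|k|^2-\omega^2-i\omega}$, with positive real part. On flat strips we may replace $-iq$ in (3) by an operator whose symbol $s(k)$ satisfies

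$$\frac{s-\lambda}{s+\lambda}=\prod_{j=1}^m\frac{s_j-\lambda}{s_j+\lambda},\qquad s_j=p_j-iq_j\ne0,\quad p_j,q_j\ge0. \tag{7}$$

For $m=1$ this is a complex Robin condition. For $m=2$ it is the second-order family of [13, Remark 1], written for this medium.

**Theorem 3.** *Let $\eta=1+i/\omega$.*

*(i) On the rough strips, with $L$ and $q$ as in Theorem 1, one always has $\mathcal N(T)\ge cN$.*

*(ii) On the flat strips $\Gamma_j=\{x_1=j/N\}$, with $N\le\omega^{1/4}$ and $0<L\le1/\omega$, one has $\mathcal N(T)\ge c\,\omega^{1/4}$ for every $q\ge\omega$. If one TC of the form (7) is used on all subdomain boundaries, then $\mathcal N(T)\ge c_m\,\omega^{1/(8m+8)}$, however the parameters are chosen.*

*Remark 1.* For this medium and fixed $N$, Theorems 1 and 3 compare the same equation, TC and overlap. Changing only the interfaces takes the iteration number from at least $c\,\omega^{1/4}$ to at most $C\log^8\omega$. For $N\ge\log^8\omega$, the bound $CN$ in Theorem 1 is sharp.

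*Remark 2.* For fixed $N$ and $L=\omega^{-\gamma}$ with $\gamma>1$, the choice $q^*$ gives $O(\omega^{(\gamma-1)/3}\log^{8/3}\omega)$ iterations. The factors in [13, Theorem 2] correspond to $\omega^{\max\{1/8,\,\gamma/5-1/10\}}$ stationary iterations, for two half spaces and with a band excluded. The first exponent is the smaller one for $\gamma<7/4$.

*Remark 3.* The results are asymptotic, and we have not determined at which wave numbers the deformation pays off in practice. We make no claim about the unaccelerated iteration, about interfaces that meet a physical boundary, or about an overlap that is a fixed fraction of the wavelength.

## 4 The solution operator near a rough interface

For $U\subset\Omega$ let

$$K(U)=1+\omega^2\|1_UR\,1_U\|.$$

Suppose that $U$ contains the $c/\omega$-neighbourhood of $U'$ and that $f$ is supported in $U$. Interior regularity on balls of radius $c/\omega$ then gives

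$$\|Rf\|_{2,U'}\le CK(U)\|f\|. \tag{8}$$

**Theorem 4.** *Assume (2). Let $N_0\in\{1,N\}$, and let $U_0$ be a deterministic measurable set with*

$$|U_0\cap B_r|\le C_0\,r^{d-1}/\omega\quad\text{for all balls } B_r \text{ of radius } r\le1/N_0. \tag{9}$$

*Then $K(\Phi(U_0))\le C(N_0+\log^4\omega)$ with probability at least $1-\omega^{-3}$, where $C$ also depends on $C_0$.*

The $C/\omega$-neighbourhood of one or two coordinate hyperplanes satisfies (9) with $N_0=1$. That of all interfaces of the flat strips or checkerboard satisfies it with $N_0=N$. For such neighbourhoods, $K$ plays the role of $\omega$ times the norm of the single layer operator. Up to logarithms, that quantity has order $\omega^{1/2}$ on a flat hypersurface and $\omega^{1/3}$ on a strictly curved one [17].

We begin with a deterministic estimate of the Morrey–Campanato type of [22].

**Lemma 2.** *For any two balls with radii $r,r'\ge1/\omega$, one has $\omega^2\|1_{B_r}R\,1_{B_{r'}}\|\le C\omega\sqrt{rr'}$.*

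*Proof.* Let $u=Rf$ and $\eta=\eta_1+i\eta_2$, and put

$$e=|\nabla u|^2+\omega^2|u|^2,\qquad H=\int\big(e+|f|e^{1/2}\big),\qquad X=\sup_{B_r,\ r\ge1/\omega}\frac1r\int_{B_r}e.$$

We first show that $X\le CH$. For real Lipschitz $\zeta$, testing (1) with $\zeta u$ gives

$$\int\zeta\,(|\nabla u|^2-\omega^2\eta_1|u|^2)=\operatorname{Re}\int(\zeta f-\nabla\zeta\cdot\nabla u)\,\bar u. \tag{10}$$

Testing with $u$ and taking imaginary parts gives $\omega^2\int\eta_2|u|^2\le\int|fu|$. Together with (10) for $\zeta=\eta_2$, this yields $\omega\int\eta_2e\le CH$.

Take a ball centred at $0$ with $1/\omega\le r\le1/8$. Let $\phi=\chi(x)\sqrt{r^2+|x|^2}$, where the fixed cutoff $\chi$ equals one for $|x|\le1/4$ and is supported in $|x|<1/2$. Testing (1) with $Zu=2\nabla\phi\cdot\nabla u+u\Delta\phi$ gives

$$2\int\nabla^2\phi\,(\nabla u,\nabla\bar u)=\int\big(\tfrac12\Delta^2\phi-\omega^2\nabla\eta_1\cdot\nabla\phi\big)|u|^2+\operatorname{Re}\int(f+i\omega^2\eta_2u)\,\overline{Zu}.$$

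Here $|Zu|\le Ce^{1/2}$ and $|\Delta^2\phi|\le C(r+|x|)^{-3}$. The Hessian of $\phi$ is at least $c/r$ on $B_{2r}$, nonnegative on $B_{1/4}$, and bounded elsewhere. Summing the term with $\Delta^2\phi$ over dyadic shells, we obtain

$$\frac1r\int_{B_{2r}}|\nabla u|^2\le CH+C(\omega r)^{-2}X.$$

By (10), with $\zeta$ the square of a cutoff between $B_r$ and $B_{2r}$, the same bound holds for $r^{-1}\int_{B_r}e$. Balls with $r>1/8$ contribute at most $8H$ to $X$. We enlarge balls with $r<A/\omega$ to radius $A/\omega$, and find $X\le CAH+CA^{-1}X$. A large constant $A$ gives $X\le CH$.

By (2) and (10) we have $\|Rf\|_1\le C\|f\|$, so $X\le C\|f\|^2$. Hence $\omega\|1_{B_{r'}}R\|\le C\sqrt{r'}$. Since $R^*f=\overline{R\bar f}$, also $\omega\|R\,1_{B_{r'}}\|\le C\sqrt{r'}$.

If now $f$ is supported in $B_{r'}$, this and (10) give $\int e\le Cr'\|f\|^2$. Therefore

$$X\le CH\le Cr'\|f\|^2+C\|f\|\sqrt{r'X}.$$

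Thus $X\le Cr'\|f\|^2$, which proves the lemma. ∎

We use the following form of the matrix Chernoff bound [25, Corollary 3.3 and Lemma 5.8]. If $A$ is a fixed Hermitian matrix, the random Hermitian matrices $X_j$ are independent with $0\le X_j\le\kappa I$, and $\theta>0$, then

$$\mathbb E\operatorname{tr}\exp\Big(A+\theta\sum X_j\Big)\le\operatorname{tr}\exp\Big(A+\theta'\sum\mathbb EX_j\Big),\qquad\theta'=\frac{e^{\kappa\theta}-1}{\kappa}. \tag{11}$$

**Lemma 3.** *Let $U_0$ satisfy (9). Let $Q\in\mathcal Q_m$ with $m\le J$, and put $V=U_0\cap Q$ and $l=\max\{m,\lfloor\log_2N_0\rfloor\}$. Freeze the random vectors of levels less than $l$. Let $E$ be a fixed operator on $L^2(\Omega)$ of rank at most $D$ such that $\|1_{B_r}E\|^2\le\beta\omega r$ for all balls with $r\ge1/\omega$. Then for $\tau\ge1$, with probability at least $1-De^{-\tau}$,*

$$\|1_{\Phi(V)}E\|^2\le C\beta\,(N_02^{-m}+J^2\tau).$$

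*Proof.* Restricting $E$ to the orthogonal complement of its kernel, we may assume that its domain has dimension at most $D$.

*Conditional densities.* For $V'\subset U_0$, let $w_{V'}$ be the density of the image of the measure $1_{V'}dx$ under $\Phi$. It is comparable to $1_{\Phi(V')}$. Let $w^i_{V'}$ be its conditional expectation given the levels less than $i$, so that $w^{J+1}_{V'}=w_{V'}$.

For $l\le i\le J$ put $\bar a_i=\max_{i'\ge i}a_{i'}$. Then $\sum_{i'\ge i}a_{i'}\le3\bar a_i$, so $|\Phi-\Phi_i|\le C\bar a_i$. Given the levels less than $i$, the point $\Phi(x)$ has probability density at most $(2\bar a_i)^{-d}$. To see this, condition on all vectors except that of the cube containing $x$ at the level where $\bar a_i$ is attained. Since $\Phi_i$ is bi-Lipschitz and $\bar a_i\le C/N_0$, condition (9) gives

$$w^i_{V'}(z)\le C\bar a_i^{-d}\,\big|\{x\in U_0:|\Phi_i(x)-z|\le C\bar a_i\}\big|\le\frac{C}{\omega\bar a_i}.$$

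Consequently

$$w^i_{V'}\le CJ2^i/\omega\quad(l\le i\le J+1),\qquad\text{and}\qquad w^l_{V'}\le CN_0/\omega\quad\text{if } l>m. \tag{12}$$

The second bound holds because $l>m$ implies $N_0=N$ and $l=m_*$.

Consider the martingale of positive semidefinite matrices $Y_i=E^*w_V^iE$, $l\le i\le J+1$. The function $w_V^l$ is supported in a ball of radius $C2^{-m}$, so (12) yields

$$\|Y_l\|\le C\beta(N_02^{-m}+J). \tag{13}$$

*One step.* Fix the levels less than $i$, where $l\le i\le J$, and write

$$Y_{i+1}=\sum_{Q'\in\mathcal Q_i}X_{Q'},\qquad X_{Q'}=E^*w^{i+1}_{V\cap Q'}E.$$

Each of these weights is supported in a ball of radius $C2^{-i}$. By (12), $0\le4^dX_{Q'}\le\kappa I$ with $\kappa=C\beta J$. The matrix $X_{Q'}$ depends only on the vectors of the cubes of level $i$ that touch $Q'$.

As in [18], we split the sum into independent families. Sort the cubes into $4^d$ classes, some possibly empty, by their indices modulo four. Within a class the $X_{Q'}$ are independent. For each class let $Z$ be the sum of its matrices $4^dX_{Q'}$. The average of $Z$ over the classes is $Y_{i+1}$, and that of $\mathbb EZ$ is $Y_i$. Hence $\theta Y_{i+1}$ is the average of the matrices $\theta'(Y_i-\mathbb EZ)+\theta Z$. Convexity of $\operatorname{tr}\exp$ and (11) give

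$$\mathbb E\operatorname{tr}e^{\theta Y_{i+1}}\le\operatorname{tr}e^{\theta'Y_i}.$$

*All steps.* For $\kappa\theta<1$, the inequality $e^x-1\le x/(1-x)$ gives $1/\theta'\ge1/\theta-\kappa$. We start from $\theta=1/(2\kappa(J+1))$ and apply the one-step bound at most $J+1$ times. The parameter never exceeds $2\theta$, so

$$\mathbb E\,e^{\theta\|Y_{J+1}\|}\le De^{2\theta\|Y_l\|}.$$

By Markov's inequality, $\|Y_{J+1}\|\le2\|Y_l\|+\tau/\theta$ with probability at least $1-De^{-\tau}$. The lemma follows from (13) and $\|1_{\Phi(V)}E\|^2\le C\|Y_{J+1}\|$. ∎

*Proof of Theorem 4.* Let $G$ be $\omega^2R$ followed by the projection onto the Fourier modes with $|k|\le\omega^2$. Its rank is at most $D=C\omega^{2d}$. Since $\|\nabla Rf\|\le C\|f\|$, we have $\|G-\omega^2R\|\le C$. It therefore suffices to bound $1_{\Phi(U_0)}G1_{\Phi(U_0)}$, and $G$ inherits the estimate of Lemma 2.

Call two cubes of one level *far* if no cube of that level touches both. Then no cube of a finer level touches both either. Hence the restrictions of $\Phi$ to two far cubes of level $m$ involve disjoint sets of vectors of levels $m$ and higher.

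The set $\Omega\times\Omega$ is partitioned by the products $Q\times Q'$ of two kinds of pairs: far pairs of level $m\le J$ whose parents are not far, and pairs of level $J$ that are not far. Each cube occurs in at most $C$ pairs, and the sets $\Phi(Q)$ of one level are disjoint. With $V=U_0\cap Q$ and $V'=U_0\cap Q'$, it follows that

$$\|1_{\Phi(U_0)}G1_{\Phi(U_0)}\|\le C\sum_{m=0}^J\ \max_{(Q,Q')\text{ of level }m}\|1_{\Phi(V)}G1_{\Phi(V')}\|. \tag{14}$$

The pairs of the second kind contribute at most $C$, by Lemma 2.

Take a far pair of level $m$. Freeze the levels less than $l$ as in Lemma 3, and put $\Theta=N_02^{-m}+J^2\tau$. Choose a family of at most $\omega^C$ balls such that every ball of radius at least $1/\omega$ lies in a member of comparable radius. For each member $B_r$, apply Lemma 3 to $Q'$, with $E=G^*1_{B_r}$ and $\beta=C\omega r$. Outside an event of probability $\omega^CDe^{-\tau}$, we get

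$$\|1_{B_r}G1_{\Phi(V')}\|^2\le C\Theta\,\omega r\qquad\text{for all balls with } r\ge1/\omega.$$

Now condition also on the vectors that determine $\Phi$ on $Q'$. This does not change the law of $\Phi$ on $Q$. We can thus apply Lemma 3 to $Q$, with $E=G1_{\Phi(V')}$ and $\beta=C\Theta$. Outside a further event of probability $De^{-\tau}$,

$$\|1_{\Phi(V)}G1_{\Phi(V')}\|\le C\Theta.$$

There are at most $C\omega^d$ pairs, so $\tau=C\log\omega$ makes the total failure probability at most $\omega^{-3}$. The sum in (14) is then at most $C\sum_{m\le J}(N_02^{-m}+J^3)\le C(N_0+J^4)$. ∎

## 5 Convergence with overlap

After dilation by $\omega$, the graphs $\Gamma_j$ are uniformly smooth and at least $1/2$ apart. Hence there is $\ell=c/\omega\le1/(8\omega)$ such that their $4\ell$-neighbourhoods are disjoint and the signed distance $t$ to $\Gamma_j$ is smooth there, with $|\nabla^kt|\le C_k\omega^{k-1}$. We write $[\cdot]$ for a jump and $u^\pm$ for one-sided traces.

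**Lemma 4.** *Let $S$ consist of one level surface of $t$, with $|t|\le\ell$, near each of some of the $\Gamma_j$. Let $U$ contain the $3\ell$-neighbourhood of $S$. Suppose that $Pu=0$ in $\Omega\setminus S$ and that $u$ is $C^1$ up to $S$ from both sides. With $\varepsilon=\|[\partial_tu]\|_S+\omega\|[u]\|_S$, one has*

$$\omega^{3/2}\|u\|_U+\omega\|u^\pm\|_S\le CK(U)\varepsilon,\qquad\|\partial_tu^\pm\|_S\le CK(U)\varepsilon+C\|\nabla_S[u]\|_S.$$

*Proof.* Let $f$ be supported in $U$ and $v=Rf$. By (8) and the trace inequality at scale $1/\omega$,

$$\omega\|v\|_S+\|\nabla v\|_S\le C\omega^{-1/2}K(U)\|f\|.$$

Green's formula gives $|\int uf|\le\|[\partial_tu]\|_S\|v\|_S+\|[u]\|_S\|\nabla v\|_S$. This proves the bound for $\|u\|_U$. The other two bounds then follow from the local estimates

$$\omega\|u^\pm\|_S\le C(\omega^{3/2}\|u\|_U+\varepsilon),\qquad\|\partial_tu^\pm\|_S\le C(\omega^{3/2}\|u\|_U+\varepsilon+\|\nabla_S[u]\|_S).$$

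To prove these, dilate by $\omega$ and cover $S$ by balls of a small fixed radius with bounded overlap. In each ball, subtract from $u$ the Laplace single and double layer potentials whose densities are the two jumps, cut off outside a slightly larger ball. The difference has no jumps, and its Laplacian is $-\eta u$. Interior $H^2$ regularity therefore bounds both of its traces by the local $L^2$ norms of $u$ and of the potentials.

For the potentials we use the classical mapping properties, see e.g. [26]. Their local $L^2$ norms, their traces in $L^2$, and the normal derivative of the single layer potential in $L^2$ are bounded by the $L^2$ norms of the densities. The normal derivative of the double layer potential is bounded in $L^2$ by the $H^1$ norm of its density. Summing the squares over the balls and undoing the dilation gives the local estimates. ∎

We also need a Rellich inequality. For a solution of $Pu=0$ between level surfaces $S_t$ of the distance, put

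$$A(t)=\|\partial_tu\|_{S_t}^2,\qquad B(t)=\|\nabla u\|_{S_t}^2,\qquad D(t)=\|u\|_{S_t}^2.$$

Any vector field $\mathbf v$ satisfies $\frac d{dt}\int_{S_t}\mathbf v\cdot\nabla t=\int_{S_t}\operatorname{div}\mathbf v$. For $\mathbf v=|\nabla u|^2\nabla t-2\operatorname{Re}(\partial_t\bar u\,\nabla u)$, the only second derivatives of $u$ in the divergence form $\Delta u=-\omega^2\eta u$. Thus

$$|(B-2A)'|\le C\omega(B+\omega^2D). \tag{15}$$

Comparing $B-2A$ with its mean over an interval $I\ni t$ of length $|I|\le1/\omega$, we obtain

$$B(t)\le2A(t)+\frac C{|I|}\int_I(B+\omega^2D). \tag{16}$$

*Proof of Theorem 1.* Let $U$ be the image under $\Phi$ of the $1/\omega$-neighbourhood of all the hyperplanes $\{x_1=j/N\}$. Let $U_j$ be the corresponding set for the two hyperplanes that bound strip $j$. By Theorem 4, with probability at least $1-(N+1)\omega^{-3}\ge1-1/\omega$,

$$K(U)\le C\Lambda,\qquad K(U_j)^2\le C\log^8\omega\le C\Lambda\quad\text{for all } j.$$

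We work on this event. Put $\delta=(qL)^{1/2}$, and let $c_0\le1$. The hypotheses on $L$ and $q$ imply

$$\Lambda q/\omega\le1/\delta,\qquad\Lambda\delta\le(\Lambda^2\omega L)^{1/3}\le c_0^{1/3},\qquad qL\le1,\qquad L\le\ell/2. \tag{17}$$

Let $u_j$ solve the homogeneous subdomain problem with data $g_j$. By density we may take $g$ smooth. Then $u_j\in C^1(\overline\Omega_j)$, and $u_j\in W^{3,s}_{\rm loc}(\Omega_j)$ for all finite $s$.

*Step 1: $\|(I-T)^{-1}\|\le C_1/\delta$.* Let $b=(I-T)g$. Let $O=\{|t|<L/2\}$ be the union of the overlaps, and put $v=u_j-u_{j+1}$ on the component around $\Gamma_j$. Then $Pv=0$ in $O$, and the Robin data of $v$ on $\partial O$ are the components of $b$, up to sign. By (4),

$$\|\partial_\nu v\|_{\partial O}^2+q^2\|v\|_{\partial O}^2\le\|b\|^2.$$

Green's formula and integration across the overlap give

$$\|\nabla v\|_O^2\le C\omega^2\|v\|_O^2+\|b\|^2/q,\qquad\|v\|_O^2\le CL\|v\|_{\partial O}^2+CL^2\|\nabla v\|_O^2.$$

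Since $\omega L$ is small and $q\ge\omega$, it follows that $\|v\|_{1,O}^2\le C\|b\|^2/q$. Then (16) with $|I|=L$ yields $\|\nabla v\|_{\partial O}\le C\|b\|/\delta$.

Let $S$ be the union of the right boundaries of the subdomains. Define $u=u_j$ between the right boundaries of $\Omega_{j-1}$ and $\Omega_j$. The jumps of $u$ across $S$ are the Cauchy data of $v$, so Lemma 4 applies with $\varepsilon\le2\|b\|$. On $S$, the data $g$ are one-sided traces of $(\partial_\nu-iq)u$. Hence, by (17),

$$\|g\|_S\le C(\Lambda q/\omega+1/\delta)\|b\|\le C\|b\|/\delta.$$

The left boundaries are treated in the same way. So $I-T$ is bounded below by $\delta/C_1$, and it is invertible because $T$ is compact.

*Step 2: $\|T\|\le1+C_2\Lambda\delta^2$.* Fix $j$ and write $u=u_j$. In this step, $t$ is the distance to $\partial\Omega_j$ inside $\Omega_j$. Put

$$F(t)=\|(\partial_t-iq)u\|_{S_t}^2,\qquad Y=A+q^2D,\qquad\mathcal E=\|u\|_{1,\{0<t<\ell\}}^2.$$

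The data that $\Omega_j$ sends to its neighbours have squared norm $F(L)$. By (4), $F(0)\le Y(0)\le\|g_j\|^2$.

Apply Lemma 4 to $u$ extended by zero, with $S=\partial\Omega_j$ and the set $U_j$. Together with Caccioppoli's inequality, it gives

$$\mathcal E\le C\omega^2\|u\|_{\{0<t<2\ell\}}^2+C\|\partial_\nu u\|_{\partial\Omega_j}\|u\|_{\partial\Omega_j}\le C\Lambda\|g_j\|^2/\omega. \tag{18}$$

Next, $|\nabla u|^2$ is subharmonic up to lower order terms:

$$\Delta|\nabla u|^2\ge-2\omega^2\operatorname{Re}\big(\nabla\bar u\cdot\nabla(\eta u)\big)\ge-C\omega^2(|\nabla u|^2+|u|^2).$$

Let $\chi(t)\ge0$ be a cutoff that equals one for $t\le\ell/2$ and vanishes near $t=\ell$ and beyond, with $|\Delta\chi|\le C\omega^2$. For $0<t_0\le L$, Green's formula gives

$$\int_{S_{t_0}}\partial_t|\nabla u|^2=\int_{\{t_0<t<\ell\}}\big(|\nabla u|^2\Delta\chi-\chi\Delta|\nabla u|^2\big)\le C\omega^2\mathcal E.$$

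Thus $B'\le C\omega B+C\omega^2\mathcal E$ on $(0,L]$. By (16) with $I=[0,\ell]$, we have $B\le2A+C\omega\mathcal E$. With (15), this gives the one-sided bound

$$A'\le C\omega Y+C\omega^2\mathcal E.$$

Furthermore, $F=Y-2q\operatorname{Im}\int_{S_t}\bar u\,\partial_tu$, and

$$q^2|D'|\le CqY,\qquad\Big|\frac d{dt}\operatorname{Im}\int_{S_t}\bar u\,\partial_tu\Big|\le C\omega^2D.$$

Therefore both $Y'$ and $F'$ are at most $CqY+C\omega^2\mathcal E$. Since $qL\le1$, Gronwall's inequality and (18) yield

$$F(L)\le(1+CqL+C\Lambda\omega L)\|g_j\|^2\le(1+C\Lambda\delta^2)\|g_j\|^2.$$

Summing over $j$ completes this step.

*Step 3.* The constants $C_1\ge1$ and $C_2$ do not depend on $c_0$. By (17), $\|T\|\le1+C_2c_0^{1/3}\delta$. We choose $c_0$ with $9C_1C_2c_0^{1/3}\le1$ and apply Lemma 1 with $\kappa=C_1/\delta$. ∎

## 6 Convergence with cross points

*Proof of Theorem 2.* *Step 1: the discretization.* We follow the splitting idea of [20]. Let $u=Rf$. Let $\chi$ be a smooth Fourier cutoff at scale $\omega$ that equals one for $|k|^2\le2M\omega^2$, and put $u_H=(1-\chi)u$. Since $\eta$ is Lipschitz, the commutator of $\chi$ and $\eta$ has norm at most $C/\omega$. By (2), it follows that $\|Pu_H\|\le C\|f\|$. As $M\omega^2\|u_H\|\le\frac12\|\Delta u_H\|$, we get $\|\Delta u_H\|\le C\|f\|$.

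Discarding the frequencies $|k|>c_1p/h$ of $u$ therefore costs at most $C\|f\|/(c_1p\omega)$ in the norm $\|\cdot\|_1$. Nodal interpolation reproduces the remaining trigonometric polynomial with relative error at most $\omega^C(Cc_1)^p$. This is at most $\omega^{-2}$ for a small constant $c_1$, because $p\ge\log\omega$. Hence

$$\min_{v\in V_h}\|Rf-v\|_1\le\frac{C}{p\omega}\|f\|. \tag{19}$$

The same bound holds for $R^*$. By duality, every Galerkin error $e$ satisfies $\omega\|e\|\le(C/p)\|e\|_1$. With Gårding's inequality, this gives unique solvability and uniform quasi-optimality in $\|\cdot\|_1$, for all right-hand sides in $H^{-1}$.

A solution of the first equation in (5) with zero data has $\gamma u=0$, as one sees by taking imaginary parts. It thus lies in $V_h$ and solves the homogeneous Galerkin problem, so it vanishes. Hence (5) is well defined.

*Step 2: traces and liftings.* Let $U'$ be the union of the elements that contain an interface node. Its $3/\omega$-neighbourhood lies in $U=\Phi(U_0)$, where $U_0$ is a $C/\omega$-neighbourhood of the interfaces of the flat checkerboard. By Theorem 4, we may assume $K:=K(U)\le C(N+\log^4\omega)$.

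Let $\mathcal Ig\in W$ have the values $g$ at the interface nodes and zero at all other nodes. Gauss–Lobatto norms are equivalent to $L^2$ norms uniformly in $p$ [4], and the endpoint weight is $h/(p(p+1))$. Hence $\|\mathcal Ig\|\le Ch^{1/2}p^{-1}\|g\|$, and the $L^2$ norm of $\mathcal Ig$ on the interface faces is at most $C\|g\|$. The inverse inequality $\|\nabla v\|\le Cp^2h^{-1}\|v\|$ and the trace inequality on elements give

$$\|\mathcal Ig\|_1\le Cp\,\omega^{1/2}\|g\|,\qquad\|\gamma v\|\le C\omega^{-1/2}\|v\|_{1,U'}\quad(v\in V_h). \tag{20}$$

Integration by parts in each subdomain gives

$$|a(\mathcal Ig,v)|+|a(v,\mathcal Ig)|\le C\omega^{-1/2}\|g\|\,\|v\|_{2,U'}\qquad(v\in H^2(\Omega)). \tag{21}$$

*Step 3: the interface equation.* Let $u\in W$ solve the subdomain problems with data $g$ and zero source, and put $\sigma=g+i\omega\gamma u$. Then

$$a(u,v)=(\sigma,\gamma v)\quad(v\in W),\qquad g=\sigma-i\omega\gamma u,\qquad T_hg=(I-2\mathcal P)(\sigma+i\omega\gamma u).$$

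Since $\operatorname{Im}(\sigma,\gamma u)\le0$ and $I-2\mathcal P$ is unitary, $\|T_h\|\le1$. Moreover

$$b:=(I-T_h)g=2\mathcal P\sigma-2i\omega(I-\mathcal P)\gamma u,$$

and the two terms are orthogonal. Suppose that $\|b\|\le\omega^{1/2}$. Then $\|\mathcal P\sigma\|\le\omega^{1/2}$ and $\|(I-\mathcal P)\gamma u\|\le\omega^{-1/2}$.

Put $u'=\mathcal I(I-\mathcal P)\gamma u$, so that $\|u'\|_1\le Cp$ and $u_h=u-u'\in V_h$. By (20) and the Hahn–Banach theorem, the functional $(\mathcal P\sigma,\gamma v)$ on $V_h$ extends to a functional $F_1$ on $H^1(\Omega)$ with $|F_1(v)|\le C\|v\|_{1,U'}$. Then $u_h$ is the Galerkin approximation of $RF$, where $F=F_1-a(u',\cdot)$. By (20) and (21),

$$|F(v)|\le Cp\|v\|_{1,U'},\qquad|F(v)|\le C\omega^{-1}\|v\|_{2,U'}.$$

Let $u_0=(-\Delta+\omega^2)^{-1}F$. The first bound gives $\|u_0\|_1\le Cp$. The second, applied to $v=(-\Delta+\omega^2)^{-1}u_0$, gives $\|u_0\|\le C/\omega$.

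Take a cutoff $\zeta$ that equals one within distance $1/\omega$ of $U'$ and vanishes beyond distance $2/\omega$, with $|\nabla^k\zeta|\le C\omega^k$ for $k\le2$. Then $\zeta F=F$, and

$$RF=\zeta u_0+Rf_0,\qquad f_0=\omega^2(1+\eta)\zeta u_0+2\nabla\zeta\cdot\nabla u_0+u_0\Delta\zeta.$$

The function $f_0$ is supported in $U$. Outside $U'$ we have $\Delta u_0=\omega^2u_0$, so Caccioppoli's inequality gives $\|f_0\|\le C\omega^2\|u_0\|\le C\omega$. Quasi-optimality, (19) and (8) now yield

$$\|u_h-Rf_0\|_1+\|u-Rf_0\|_1\le Cp,\qquad\|Rf_0\|_{2,U'}\le CK\omega.$$

Using (20) and (21) once more, we find

$$\|\sigma\|^2=a(Rf_0,\mathcal I\sigma)+a(u-Rf_0,\mathcal I\sigma)\le C(K+p^2)\,\omega^{1/2}\|\sigma\|,$$

$$\omega\|\gamma u\|\le\omega\|\gamma u_h\|+\omega^{1/2}\le C(K+p)\,\omega^{1/2}.$$

Thus $\|g\|\le C(K+p^2)\omega^{1/2}$. By homogeneity, $I-T_h$ is invertible and $\|(I-T_h)^{-1}\|\le C(K+p^2)$. Since $p^2\le\log^4\omega$, Lemma 1 completes the proof. ∎

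## 7 Lower bounds

*Proof of Theorem 3.* (i) Lift $\Omega_1,\dots,\Omega_N$ to consecutive strips in $\mathbb R\times(\mathbb R/\mathbb Z)^{d-1}$. Let $g_j$ be the Robin data on $\partial\Omega_j$ of the plane wave $e^{i\omega\sqrt\eta\,x_1}$, whose modulus is comparable to one on these strips. By (4) and $q\ge\omega$, we have $cq\le\|g_j\|\le Cq$.

The local solutions agree on every overlap except the one around $\Gamma_0$. Hence $(T^ng)_j=g_j$ for $n<j\le N-n$. Every polynomial $\psi$ of degree at most $N/4$ with $\psi(1)=1$ therefore satisfies $\|\psi(T)\|\ge c_2$ for some constant $c_2>0$. Choose a constant $r$ with $2^{-r}<c_2$, and consider the $r$-th power of the polynomial that defines $\mathcal N(T)$. Its degree $r\mathcal N(T)$ must exceed $N/4$.

(ii) Consider the modes $e^{ikx_2}$ with $k\in2\pi\mathbb Z$ and $k\ge\omega$, and put

$$\rho=\frac{s-\lambda}{s+\lambda}\,e^{-\lambda L},\qquad\tau=e^{-\lambda/N}.$$

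Let $z_j$ be the $x_1$-coordinate of the centre of strip $j$. Inserting $u_j=\cosh(\lambda(x_1-z_j))e^{ikx_2}$, and the same expression with $\sinh$, into the TC shows that $T$ has the eigenvalues

$$\mu_\pm(k)=\frac{\tau\pm\rho}{1\pm\rho\tau}.$$

For real $k\ge\omega$, the number $\lambda$ lies in the fourth quadrant and $|\lambda|$ increases from $\sqrt\omega$. Moreover $\operatorname{Re}\lambda\ge\sqrt{\omega/2}$ and $|d\lambda/dk|\le2\sqrt\omega$. Since the $s_j$ lie in the same quadrant, $|s_j+\lambda|^2\ge|s_j|^2+|\lambda|^2$, and each factor in (7) has modulus at most one. It follows that

$$|\mu_\pm\mp\rho|\le Ce^{-c\omega^{1/4}},\qquad\Big|\frac{d\rho}{d\lambda}\Big|\le L+\sum_{j=1}^m\frac{2|s_j|}{|s_j|^2+|\lambda|^2},\qquad\lim_{k\to\infty}\mu_\pm(k)=0. \tag{22}$$

We now find $\delta$, $k_0$ and a sign such that $\mu=\mu_\pm$ satisfies

$$|\mu(k_0)-1|\le C_m\delta,\qquad|\mu(k+2\pi)-\mu(k)|\le C_m\delta\quad(k\ge k_0). \tag{23}$$

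For $s=-iq$ with $q\ge\omega$, take $\delta=\omega^{-1/2}$ and let $k_0$ be the first admissible frequency. Then $|\lambda(k_0)|\le C\sqrt\omega$, so $|\rho(k_0)-1|\le C\delta$. Also $|d\rho/d\lambda|\le3/\omega$ by (22). This gives (23).

In the general case take $\delta=\omega^{-1/(4m+4)}$. For $\lambda_0=\sqrt\omega\,\delta^{-2l-1}$, $l=0,\dots,m$, the intervals $(\delta\lambda_0,\lambda_0/\delta)$ are disjoint. One of them therefore contains none of the $|s_j|$. Fix this $\lambda_0$, and note that $\sqrt\omega/\delta\le\lambda_0\le\omega\delta$. Let $k_0$ be the first admissible frequency with $|\lambda(k_0)|\ge\lambda_0$, so that $|\lambda(k_0)|\le C\lambda_0$. At $k_0$, each factor in (7) is within $C\delta$ of $1$ or $-1$, and $e^{-\lambda L}$ is within $C\delta$ of $1$. For $k\ge k_0$, (22) gives $|d\rho/dk|\le2\sqrt\omega\,(L+m/\lambda_0)\le C_m\delta$. So (23) holds again, for one of the two signs.

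Let $\mathcal C$ be the polygonal line through $1,\mu(k_0),\mu(k_0+2\pi),\dots$, stopped at the first vertex of modulus at most $1/2$. It is connected and has diameter at least $1/2$, so its logarithmic capacity is at least $1/8$. Pommerenke's theorem [23] states that, for a polynomial $\psi$ of degree $n$ and a connected compact set $\mathcal C$ of positive capacity,

$$\max_{\mathcal C}|\psi'|\le\frac{e\,n^2}{2\operatorname{cap}\mathcal C}\,\max_{\mathcal C}|\psi|.$$

Suppose that $\psi(1)=1$ and $\|\psi(T)\|\le1/2$. Then $|\psi|\le1/2$ at every vertex except $1$. By (23), the number $X=\max_{\mathcal C}|\psi|\ge1$ satisfies $X\le\frac12+C_m\delta n^2X$. Hence $n\ge c_m\delta^{-1/2}$, which proves both bounds in (ii). ∎
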